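\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\lfp}{lfp}
\newcommand{\dmi}{\Diamond^{-}}
\newcommand{\dpl}{\Diamond^{+}}
\newcommand{\naf}{\mathsf{not}\;}
\newcommand{\lrule}{\leftarrow}
\newcommand{\db}{\mathcal{D}}
\newcommand{\fp}{\mathcal{P}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\reg}[2]{\langle #1 = #2\rangle}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Sat}{\mathit{Sat}}
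\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Next}{\mathit{Next}}

\title{Well-Founded DatalogMTL over the Rationals\\ Cannot Be Stratified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pollaci recently gave DatalogMTL with negation a Kripke-Kleene and a well-founded semantics. We show that, over the rational timeline, the well-founded semantics can be compiled neither into the Kripke-Kleene semantics nor into stratified negation. There is a propositional program with six rules and one negation for which every equivalent program needs $\Omega(\sqrt n/\log^3 n)$ rounds of unfounded-set elimination, on certain datasets of size polynomial in $n$ whose time stamps are multiples of $1/n$. On these datasets the bound is optimal up to a factor $O(\log^2 n)$. Along the way, we prove that the deterministic two-party communication complexity of the well-founded model of an ordinary logic program with $n$ atoms is $n^{3/2}$, up to logarithmic factors.
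\end{abstract}

\section{Introduction}

DatalogMTL \cite{Brandt18} is a rule language for temporal data, in which recursive Datalog rules may use the operators of metric temporal logic. Negation was added to it in three steps. Tena Cucala et al.\ \cite{Cucala21} allowed stratified negation. Wa{\l}\k{e}ga et al.\ \cite{Walega24} allowed recursion through negation under the stable model semantics, obtaining the language DatalogMTL$^\neg$. Finally, Pollaci \cite{Pollaci26} used Approximation Fixpoint Theory (AFT) \cite{DMT00,DMT04} to derive the stable, supported, Kripke-Kleene, and well-founded semantics of DatalogMTL$^\neg$ from a single operator. That paper closes by pointing to the evaluation of these semantics stratum by stratum.

A query can therefore be answered from one canonical model in three ways: by stratified evaluation, by Kripke-Kleene propagation, or by the well-founded construction. The last is the most involved. It alternates propagation with the elimination of \emph{unfounded sets} \cite{VRS91}, that is, sets of facts that can only be supported by one another. For instance, on the empty dataset the rule $P\lrule\dmi_{[1,1]}P$, which says that $P$ holds if it held one time unit ago, leaves $P$ undefined in the Kripke-Kleene model, and one elimination makes $P$ false everywhere.

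For Datalog on finite databases, this extra machinery adds no expressive power. Every well-founded query is expressible in least fixpoint logic \cite{VanGelder93}, hence with a single fixpoint \cite{Immerman86}, and hence under the Kripke-Kleene semantics (see \cite{Schlipf95survey}). It is natural to ask whether the results of \cite{Pollaci26} can be improved in the same way. Can every program be rewritten so that the Kripke-Kleene model, or a stratification, or at least a small number of eliminations, gives the well-founded answer?

In this paper, we show that over the rational timeline the answer is no. The counterexample is the following program $\Pi^*$, with the query whether $\Ok$ is true at time $0$:
\begin{equation}\label{eq:star}
\begin{aligned}
\Val&\lrule\dmi_{[1,1]}\Val, & \Sat&\lrule\Val,\\
\Val&\lrule\dpl_{[1,1]}\Val, & \Ok&\lrule\First\wedge\boxplus_{(0,1)}\Sat,\\
\Val&\lrule\Head\wedge\dmi_{(0,1)}\Ok,\qquad & \Ok&\lrule\Next\wedge\dmi_{[1,1]}\Ok\wedge\naf\boxplus_{(0,1)}\Sat.
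\end{aligned}
\end{equation}
A rewriting may be any DatalogMTL$^\neg$ program that is run on the same dataset. It may use new predicates of any arity, all metric operators, and the whole timeline as working space. Our results are the following.

\begin{enumerate}
\item \emph{Separation.} The well-founded query of $\Pi^*$ is defined by no stratified program, and by no program under the Kripke-Kleene semantics. This holds already on bounded datasets for which the well-founded model of $\Pi^*$ is two-valued (Corollary~\ref{cor:sep}).
\item \emph{A polynomial lower bound.} On certain datasets of size polynomial in $n$, with time stamps in $\frac1n\mathbb Z$, every rewriting needs $\Omega(\sqrt n/\log^3n)$ rounds. A round consists of eliminating all unfounded facts on the entire timeline and then propagating to a fixpoint, transfinitely if necessary. On the same datasets, $\Pi^*$ itself needs $O(\sqrt n/\log n)$ rounds (Theorem~\ref{thm:main}).
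\item \emph{Communication complexity.} Suppose that the rules of an ordinary logic program with $n$ atoms are divided between two players. Deterministically finding the well-founded value of an atom takes $\Omega(n^{3/2}/\log^2n)$ bits of communication in the worst case, and $O(n^{3/2}\log^{3/2}n)$ bits always suffice (Theorem~\ref{thm:cc}).
\end{enumerate}
The first two results follow from the third: $\Pi^*$ is an interpreter for ordinary logic programs written along the timeline, whereas one round of a fixed program moves only $O(n\log n)$ bits across a point in time. Dense time is essential. Over the integers, for propositional programs and bounded datasets, two strata always suffice (Proposition~\ref{prop:int}).

Section~\ref{sec:prel} recalls the semantics and the one result that we need from communication complexity. In Section~\ref{sec:rounds}, we define rounds and bound their cost in communication. In Section~\ref{sec:cc}, we study ordinary logic programs, and in Section~\ref{sec:main} we derive the lower bound for DatalogMTL$^\neg$. Section~\ref{sec:comparison} discusses related results and the integer timeline.

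\section{Preliminaries}\label{sec:prel}

We first recall DatalogMTL$^\neg$ and its fixpoint semantics from \cite{Walega24,Pollaci26} (Section~\ref{sec:prel:mtl}), and then two-party protocols (Section~\ref{sec:prel:cc}). We write $[n]=\{1,\dots,n\}$. Logarithms are binary. The timeline is $\mathbb Q$, except in Proposition~\ref{prop:int}.

\subsection{DatalogMTL$^\neg$ and AFT}\label{sec:prel:mtl}

\emph{Metric atoms} are built from $\top$, $\bot$, and function-free relational atoms with the operators $\dpl_\delta$, $\boxplus_\delta$, $\mathcal U_\delta$, $\dmi_\delta$, $\boxminus_\delta$, $\mathcal S_\delta$. Here $\delta$ is a non-empty, non-negative interval with rational or infinite endpoints. An \emph{interpretation} $I$ assigns a set $I(t)$ of ground relational atoms to each time point $t$. Interpretations are ordered by pointwise inclusion, with least element $\emptyset$. The atom $\dpl_\delta M$ (resp.\ $\boxplus_\delta M$) holds at $t$ if $M$ holds at some (resp.\ every) $t'$ with $t'-t\in\delta$. The atom $M_1\,\mathcal U_\delta M_2$ holds at $t$ if $M_2$ holds at some such $t'$ and $M_1$ holds throughout $(t,t')$. The other three operators are the mirror images of these.

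A \emph{rule} has a body, which is a conjunction of metric atoms and negated metric atoms, and a head, which is $\top$ or a relational atom preceded by zero or more boxes. A \emph{program} is a finite set of rules. The safety condition of \cite{Pollaci26} holds for all programs we construct, and our lower bound does not need it. A program is \emph{propositional} if its predicates are nullary. It is \emph{stratified with $s$ strata} if its predicates have levels in $[s]$ such that, in each rule, the level of the head is at least that of every predicate in a positive body atom, and greater than that of every predicate in a negated one. A \emph{dataset} is a finite set of facts $A@\delta$, each asserting a ground relational atom throughout an interval. It is \emph{bounded} if all these intervals are.

Fix a dataset $\db$ and a program $\Pi$. For interpretations $I$ and $J$, let $\Gamma(I,J)$ be the least interpretation that satisfies $\db$ and satisfies, at every $t$, the head of each ground rule whose positive atoms hold at $t$ in $I$ and whose negated atoms fail at $t$ in $J$. The map $\Gamma$ is monotone in $I$ and antimonotone in $J$. The approximator of \cite{Pollaci26} is
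\[
\Psi(I,J)=(\Gamma(I,J),\Gamma(J,I)),
\]
restricted to \emph{consistent} pairs, those with $I\subseteq J$. In such a pair the facts in $I$ are true, the facts outside $J$ are false, and the others are undefined. The pair is \emph{two-valued} if $I=J$. The set of all pairs is a complete lattice under the precision order, where $(I,J)\leq_p(I',J')$ iff $I\subseteq I'$ and $J'\subseteq J$, and $\Psi$ is monotone on it. Its least fixpoint is consistent, and is the \emph{Kripke-Kleene model}.

The \emph{stable operator} $\St(J)=\lfp\Gamma(\cdot,J)$ is antimonotone. The \emph{three-valued stable models} are the consistent pairs with $I=\St(J)$ and $J=\St(I)$. In \cite{Pollaci26} these two least fixpoints are taken below $J$ and above $I$, respectively. This makes no difference, because a fixpoint of $\Gamma(\cdot,J)$ below $J$ forces $\St(J)\subseteq J$, and $I=\St(J)\subseteq J$ forces $I\subseteq\St(I)$. The $\leq_p$-least three-valued stable model is the \emph{well-founded model}. It is a fixpoint of $\Psi$, and it equals
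\[
\WF(\db,\Pi)=(I^*,J^*),\qquad\text{where } I^*=\lfp\St^2\text{ and }J^*=\St(I^*)
\]
\cite{VanGelder93,DMT00}. By antimonotonicity,
\begin{equation}\label{eq:alt}
\emptyset\subseteq\St^2(\emptyset)\subseteq\St^4(\emptyset)\subseteq\dots\subseteq I^*\subseteq J^*\subseteq\dots\subseteq\St^3(\emptyset)\subseteq\St(\emptyset).
\end{equation}

\subsection{Communication Complexity}\label{sec:prel:cc}

In a \emph{protocol}, two players, Alice and Bob, each hold part of an input and exchange bits until both know the output \cite{KN97}. All our protocols are deterministic. The cost is the number of bits sent in the worst case, and local computation is unrestricted.

Let $f$ be a partial Boolean function on $\{0,1\}^N$. Its \emph{query complexity} $D(f)$ is the least depth of a decision tree that computes $f$ wherever $f$ is defined. Let $\IP\colon\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ be the inner product modulo $2$. In the problem $f\circ\IP$, Alice holds $x_1,\dots,x_N\in\{0,1\}^b$ and Bob holds $y_1,\dots,y_N\in\{0,1\}^b$. They must output $f(\IP(x_1,y_1),\dots,\IP(x_N,y_N))$ whenever this is defined. We use the following \emph{lifting theorem}, of a kind introduced by Raz and McKenzie \cite{RM99}.

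\begin{theorem}[Chattopadhyay et al.\ \cite{CFKMP21}]\label{thm:lift}
There is a constant $c_0$ such that, for every partial Boolean function $f$ on $\{0,1\}^N$ and $b=\lceil c_0\log N\rceil$, every protocol for $f\circ\IP$ has cost $\Omega(D(f)\cdot b)$.
\end{theorem}

This is Theorem~1.2 of \cite{CFKMP21}, applied to $\IP$, whose discrepancy is at most $2^{-b/2}$, and to the search problem that allows both outputs where $f$ is undefined.

\section{Rounds of the Well-Founded Construction and Their Cost}\label{sec:rounds}

In this section, we define a sequence of approximations that starts at the Kripke-Kleene model and moves towards the well-founded model. We show that stratified programs need only boundedly many of its steps. We then show that two players who share the timeline can perform each step with little communication.

\begin{definition}\label{def:rounds}
Let $\db$ be a dataset and $\Pi$ a program. The \emph{result of $r$ rounds} is the pair $\W_r(\db,\Pi)=(I_r,J_r)$ defined as follows. The pair $\W_0$ is the Kripke-Kleene model, and $\W_{r+1}$ is the $\leq_p$-least fixpoint of
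\[
(I,J)\mapsto\bigl(\Gamma(I,J),\ \Gamma(J,I)\cap\St(I_r)\bigr).
\]
\end{definition}

Thus a round declares false all facts outside $\St(I_r)$, which are the unfounded ones, and draws all the Kripke-Kleene consequences.

\begin{proposition}\label{prop:rounds}
Let $\db$ be a dataset and $\Pi$ a program.
\begin{enumerate}
\item $\W_r\leq_p\WF$ for all $r$.
\item If $r\geq1$ and $\St^{2r-1}(\emptyset)=\St^{2r}(\emptyset)=I$, then $\W_r=\WF=(I,I)$.
\item If $\Pi$ is stratified with $s$ strata, then $\W_s=\WF=(I,I)$, where $I$ is the model obtained by taking least models stratum by stratum.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\W_0\leq_p\WF$ because $\WF$ is a fixpoint of $\Psi$. If $I_r\subseteq I^*$, then $J^*\subseteq\St(I_r)$, so $\WF$ is also a fixpoint of the operator that defines $\W_{r+1}$. This proves Item~1.

By definition, $J_{r+1}\subseteq\St(I_r)$. As $I_{r+1}$ is a fixpoint of $\Gamma(\cdot,J_{r+1})$, we also have $I_{r+1}\supseteq\St(J_{r+1})\supseteq\St^2(I_r)$. By induction, $(\St^{2r}(\emptyset),\St^{2r-1}(\emptyset))\leq_p\W_r\leq_p\WF$ for $r\geq1$. Item~2 follows since $\WF$ is consistent.

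For Item~3, the part of $\St(J)$ on the levels up to $i$ is the least model of the rules for these levels, with negation evaluated in $J$. It depends only on the part of $J$ on the levels below $i$. By induction on $i$, the interpretation $\St^i(J)$ agrees with $I$ on the levels up to $i$, for every $J$. Hence $\St^j(\emptyset)=I$ for all $j\geq s$, and Item~2 applies.
\end{proof}

A dataset has \emph{resolution $n$} if its predicates are nullary and its finite endpoints lie in $\frac1n\mathbb Z$. We let Alice own the time points $t<0$ and Bob the time points $t\geq0$. Each player knows which atoms the dataset asserts at the points that he or she owns. The symmetry argument in the next proof is a version of the discretization by rulers from \cite{Walega19}.

\begin{theorem}\label{thm:cut}
For every program $\Pi$ there is a constant $\kappa$ with the following property. For all $n\geq2$ and $R\geq0$, there is a protocol of cost at most $\kappa(R+1)\,n\log n$ after which, for every dataset $\db$ of resolution $n$, each player knows $\W_0(\db,\Pi),\dots,\W_R(\db,\Pi)$ at all the time points that he or she owns.
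\end{theorem}
\begin{proof}
The players compute the $2R+1$ least fixpoints $\W_0,\St(I_0),\W_1,\dots,\W_R$ in turn. We write each as the least solution of a system of monotone Boolean equations, and solve this system with $O(n\log n)$ bits. Predicates that do not occur in $\Pi$, and rules with $\top$ in the head, can be ignored.

\emph{The equations.} Consider a ground rule $\Box_1\cdots\Box_hA\lrule B$, where $A$ is relational and each $\Box_i$ is a metric box. Let $\Diamond_i$ be the diamond with the interval of $\Box_i$ and the opposite direction. The rule produces $A$ at $t$ exactly when its \emph{trigger} $\Diamond_h\cdots\Diamond_1B$ holds at $t$. An \emph{expression} is a ground relational atom over the predicates of $\Pi$, a metric atom occurring at any depth in a ground body, or one of $B,\Diamond_1B,\dots,\Diamond_h\cdots\Diamond_1B$ for a ground rule.

For $\W_r$, we take variables $e^+(t)$ and $e^-(t)$ for every expression $e$ and time point $t$. They stand for ``$e$ is true at $t$'' and ``$e$ is false at $t$''. The equations are as follows.
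\begin{itemize}
\item For relational $A$, the variable $A^+(t)$ holds iff $\db$ asserts $A$ at $t$, or $e^+(t)$ holds for some trigger $e$ of $A$. The variable $A^-(t)$ holds iff either $\db$ does not assert $A$ at $t$ and $e^-(t)$ holds for all triggers $e$ of $A$, or $r>0$ and $A\notin\St(I_{r-1})(t)$.
\item For a body $B$, the variable $B^+(t)$ is the conjunction of $M^+(t)$ over its positive atoms and $M^-(t)$ over its negated atoms. The variable $B^-(t)$ is the disjunction of the same variables with the signs exchanged.
\item For any other $e$, the equation for $e^+(t)$ is the truth condition of the main operator of $e$, written in the $+$ variables of its arguments. The equation for $e^-(t)$ is its De Morgan dual, written in the $-$ variables. This includes $\top$ and $\bot$.
\end{itemize}
All right-hand sides are monotone. In a solution, the relational variables determine the others monotonically. Solutions therefore correspond to the fixpoints of the operator defining $\W_r$, with inclusion corresponding to $\leq_p$. So the least solution describes $\W_r$.

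For $\St(I_r)$, we keep only the $+$ variables. In the equations for bodies we replace $M^-(t)$ by the constant ``$M$ fails at $t$ in $I_r$''. In both systems, the owner of $t$ knows the equations at $t$ from the dataset and from the solution of the preceding system.

\emph{The interface.} Let $w$ be a positive integer larger than all finite endpoints in $\Pi$. If the main operator of $e$ refers to the future, the \emph{tail bits} of $e$ are the right-hand sides for $e^+(w)$ and $e^-(w)$, with the interval of this operator replaced by $(0,\infty)$. Bob's \emph{signals} are the tail bits and his variables at times in $[0,w]$. Each signal is a monotone function of Bob's variables.

Every right-hand side at a time $t<0$ is a monotone function of Alice's variables and Bob's signals. Indeed, only future operators need attention. If their interval $\delta$ is bounded, they look no further than $w$. If it is unbounded, then $t+\delta$ contains $(w,\infty)$. For a diamond or a box, the tail bit then accounts for all points beyond $w$. The atom $M_1\,\mathcal U_\delta M_2$ has a witness beyond $w$ iff $M_1$ holds on $(t,w]$ and $M_1\,\mathcal U_{(0,\infty)}M_2$ holds at $w$. The $-$ equations are dual. Alice's signals are defined symmetrically, from $[-w,0)$ and the past operators at $-w$.

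There are infinitely many signals, but few up to symmetry. Let $q$ be a common denominator of the finite endpoints in $\Pi$, and let $\theta=1/(qn)$. Let $\mathcal G$ be the group of pairs $(\pi,\varphi)$, where $\pi$ is a permutation of the constants that fixes those of $\Pi$, and $\varphi$ is an increasing bijection of $\mathbb Q$ with $\varphi(0)=0$ and $\varphi(t+\theta)=\varphi(t)+\theta$. Such a $\varphi$ fixes $\pm w$, preserves the intervals of $\db$, and preserves the relation $t'-t\in\delta$ for every $\delta$ in $\Pi$. By induction along the $2R+1$ systems, $\mathcal G$ preserves each system, and hence its least solution. It also permutes the signals of each player. The number of orbits of expressions is bounded in terms of $\Pi$. Piecewise linear maps show that the points strictly between two consecutive multiples of $\theta$ form one orbit. So the signals fall into $O(n)$ orbits.

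\emph{The protocol.} The players take turns, and keep a record of the signals announced so far. On her turn, Alice computes the least solution of her equations, assuming that exactly the announced signals of Bob are true. The announced signals form a union of orbits, so this solution is $\mathcal G$-invariant. If it makes an unannounced signal of hers true, she announces the whole orbit of that signal, using $O(\log n)$ bits. Otherwise she passes. Bob does the same. They stop after two consecutive passes, which happens within $O(n)$ turns.

By induction and monotonicity, both local solutions stay below the least solution of the whole system, and every announced signal is true in that solution. The local solutions only grow. At the end, the announced signals are therefore exactly those that the local solutions make true. So the union of the local solutions solves the whole system, and it is the least solution.
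\end{proof}

\section{The Communication Complexity of the Well-Founded Model}\label{sec:cc}

We now leave time aside. We introduce a hard query problem (Section~\ref{sec:cc:query}), solve it by a logic program with few atoms (Section~\ref{sec:cc:prog}), and prove nearly matching bounds on communication (Section~\ref{sec:cc:bounds}).

An \emph{ordinary program} $\fp$ over a finite set $V$ of atoms is a set of rules
\begin{equation}\label{eq:ord}
H\lrule C_0\wedge\naf C_1\wedge\dots\wedge\naf C_g,
\end{equation}
where $H,C_0,\dots,C_g\subseteq V$ are read as conjunctions and $C_1,\dots,C_g$ are non-empty. For $I,J\subseteq V$, let $\Gamma_\fp(I,J)$ be the union of the heads of the rules with $C_0\subseteq I$ and $C_i\not\subseteq J$ for all $i\geq1$. The operator $\St_\fp$ and the well-founded model are defined from $\Gamma_\fp$ as in Section~\ref{sec:prel:mtl}.

This format serves only to keep programs short. Choosing one atom from each of $H,C_1,\dots,C_g$ in all possible ways turns \eqref{eq:ord} into normal rules, over the same atoms and with the same operator.

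\subsection{Layered Pointer Chains}\label{sec:cc:query}

The following problem is a variant of the pointer function of G\"o\"os, Pitassi, and Watson \cite{GPW18}, and the adversary below adapts theirs. The third condition, which ties the layers together, is what will let a program reuse its atoms.

Let $k\geq2$. A \emph{cell} is a triple $(s,c,j)\in[k]\times[2k]\times[2k]$, with \emph{layer} $s$, \emph{column} $c$, and \emph{row} $j$. A \emph{pointer} is a pair $(c,j)$, and refers to a cell of the layer in which it stands. A \emph{symbol} is a blank, a \emph{link} carrying a pointer or $\mathit{nil}$, or a \emph{root} carrying a pointer and a bit.

\begin{definition}\label{def:valid}
An assignment $z$ of symbols to cells is \emph{valid} if the following hold.
\begin{enumerate}
\item For all $s$ and $c$, there is exactly one row $j(s,c)$ such that $z_{s,c,j(s,c)}$ is not blank.
\item Each layer $s$ has exactly one root, in a column $c_s$. Following pointers from the root visits each of the $2k-1$ links of the layer once, and ends with $\mathit{nil}$.
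\item The columns $c_1,\dots,c_k$ are distinct. For each $c$, the rows $j(1,c),\dots,j(k,c)$ are distinct.
\end{enumerate}
For valid $z$, let $f_k(z)$ be the disjunction of the bits of the $k$ roots.
\end{definition}

We code symbols by strings of length $\ell=\Theta(\log k)$, so that $f_k$ is a partial function of $N=4k^3\ell$ bits.

\begin{lemma}\label{lem:adv}
$D(f_k)\geq k^3$.
\end{lemma}
\begin{proof}
We describe an adversary who answers a query by revealing the whole symbol of the cell. A \emph{block} $(s,c)$ is the set of cells in layer $s$ and column $c$. Initially all blocks and layers are open. A query in an open block is answered with a blank. The contents of a closed block are fixed, and queries there are answered accordingly.

To \emph{close a block} $(s,c)$, the adversary chooses an unqueried row that differs from $j(s',c)$ for all closed blocks $(s',c)$. Such a row exists if at most $k$ cells of the block have been queried. In that row the adversary puts a link to the non-blank cell of the block closed most recently in layer $s$, or to $\mathit{nil}$ if there is none. The other rows are blank.

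To \emph{close a layer with bit $\beta$}, the adversary chooses an open block of the layer whose column contains no root of another layer. Such a block exists if at least $k$ blocks of the layer are open. The adversary closes the other open blocks of the layer, and then closes the chosen one, using a root with bit $\beta$ in place of a link.

The strategy is to close a block as soon as $k$ of its cells have been queried, and to close a layer with bit $0$ as soon as $k$ of its blocks are closed. After fewer than $k^3$ queries, some layer has received fewer than $k^2$ of them and is still open. For either $\beta\in\{0,1\}$, closing all open layers with bit $\beta$ gives a valid $z$ that agrees with all answers and has $f_k(z)=\beta$.
\end{proof}

Let $b=\Theta(\log k)$ be as in Theorem~\ref{thm:lift}. For every cell $e$ and $i\in[\ell]$, Alice holds $x_{e,i}\in\{0,1\}^b$ and Bob holds $y_{e,i}\in\{0,1\}^b$. The $i$-th bit of $z_e$ is $\IP(x_{e,i},y_{e,i})$. We call $(x,y)$ valid if $z$ is. By Lemma~\ref{lem:adv} and Theorem~\ref{thm:lift},
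\begin{equation}\label{eq:hard}
\text{computing $f_k(z)$ on all valid $(x,y)$ costs $\Omega(k^3\log k)$ bits.}
\end{equation}

\subsection{A Program That Reuses Its Atoms}\label{sec:cc:prog}

We solve this problem with only $O(k^2\log^2k)$ atoms. The program loads the layers, one after another, into a common workspace. It recognizes the root column of a layer as the column in which no link is found. It then follows the pointers to learn which cells held the links. These cells and the root column keep their contents. Through negation, the other cells are released for the next layer.

A \emph{register} $R$ of length $\lambda$ consists of atoms $R[i,0]$ and $R[i,1]$ for $i\in[\lambda]$. For $v\in\{0,1\}^\lambda$, let $\reg Rv=\{R[i,v_i]\mid i\in[\lambda]\}$. A set of atoms \emph{stores $v$ in $R$} if its atoms from $R$ are exactly $\reg Rv$. We identify rows and symbols with their binary codes.

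A \emph{channel} is a register $Z$ of length $\ell$, together with auxiliary registers $Z^1,\dots,Z^\ell$ of length $b$. For a cell $e$ and a body $B$, the \emph{instruction} $\load(Z,e)\lrule B$ abbreviates the rules
\begin{align}
\reg{Z^i}{x_{e,i}}&\lrule B &&(i\in[\ell]),\label{r:alice}\\
Z[i,\IP(a,y_{e,i})]&\lrule B\wedge\reg{Z^i}{a} &&(i\in[\ell],\ a\in\{0,1\}^b).\label{r:bob}
\end{align}
No other rules will derive atoms of channels. The iteration of $\Gamma_\fp(\cdot,J)$ from $\emptyset$ thus has two properties.
\begin{itemize}
\item[(L1)] If the body of an instruction $\load(Z,e)$ becomes true, then all of $\reg Z{z_e}$ is derived.
\item[(L2)] As long as no instruction $\load(Z,e')$ with $e'\neq e$ has a true body, no atom of the register $Z$ outside $\reg Z{z_e}$ is derived.
\end{itemize}

Below, $s,s'$ range over $[k]$, and $c,c',j,j'$ over $[2k]$. The program $\fp(x,y)$ has atoms $\goal$, $d_{s,c}$, and $h_{s,c}$, registers $\Row_{s,c}$ that can store a row, and channels $X_{c,j}$, $Y_{s,j}$, and $Z_{s,c}$. The channels $X_{c,j}$ are the workspace. The atom $h_{s,c}$ is meant to say that $c=c_s$, and $d_{s,c}$ that $c\neq c_s$. Define the guard
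\[
G_{s,c,j}\ =\ \bigwedge_{s'<s}d_{s',c}\ \wedge\ \bigwedge_{s'<s}\naf\reg{\Row_{s',c}}{j}\ \wedge\ \bigwedge_{j'\neq j}\naf\reg{\Row_{s,c}}{j'}.
\]
The rules of $\fp(x,y)$ are
\begin{align}
\load(X_{c,j},(s,c,j))&\lrule G_{s,c,j},\label{r:work}\\
d_{s,c}&\lrule G_{s,c,j}\wedge\reg{X_{c,j}}{\sigma} &&\text{for every link $\sigma$},\label{r:found}\\
d_{s,c}&\lrule h_{s',c} &&\text{for $s'<s$},\label{r:old}\\
h_{s,c}&\lrule\textstyle\bigwedge_{c'\neq c}d_{s,c'},\label{r:root}\\
\load(Y_{s,j},(s,c,j))&\lrule h_{s,c},\label{r:readroot}\\
\load(Z_{s,c},(s,c,j))&\lrule\reg{\Row_{s,c}}{j},\label{r:readlink}\\
\reg{\Row_{s,c}}{j}&\lrule\reg R\sigma &&\text{for every $\sigma$ with pointer $(c,j)$},\label{r:follow}\\
\goal&\lrule\reg{Y_{s,j}}{\sigma} &&\text{for every root $\sigma$ with bit $1$},\label{r:goal}
\end{align}
where $R$ in \eqref{r:follow} ranges over the channels $Y_{s,j'}$ and $Z_{s,c'}$ of layer $s$.

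There are $8k^2$ channels, so the number of atoms is $\Theta(k^2\log^2k)$. The size of the program is polynomial in $k$, because $2^b$ is. The rules of the form \eqref{r:alice} depend only on $x$, and we give them to Alice. All other rules depend only on $y$, and we give them to Bob.

\begin{lemma}\label{lem:prog}
Let $(x,y)$ be valid and $\fp=\fp(x,y)$. Then $\St_\fp^{2k}(\emptyset)=\St_\fp^{2k+1}(\emptyset)$, and this set contains $\goal$ iff $f_k(z)=1$. In particular, the well-founded model of $\fp$ is two-valued.
\end{lemma}
\begin{proof}
Call a set $K$ of atoms \emph{correct on layer $s$} if
\begin{itemize}
\item[(a)] for all $c$, we have $d_{s,c}\in K$ iff $c\neq c_s$, and $h_{s,c}\in K$ iff $c=c_s$; and
\item[(b)] $K$ stores $j(s,c)$ in $\Row_{s,c}$ for each $c\neq c_s$, and has no atom of $\Row_{s,c_s}$.
\end{itemize}
The rules \eqref{r:readroot}--\eqref{r:follow} for layer $s$ have no negation, and depend on the rest of the program only through the atoms $h_{s,c}$. This gives the following fact about every set $K$ in the image of $\St_\fp$.
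\begin{itemize}
\item[$(*)$] If $K$ contains no atom $h_{s,c}$, then it has no atom of any $\Row_{s,c}$. If $h_{s,c_s}$ is its only atom of this form, then $K$ satisfies (b) and stores $z_{s,c_s,j}$ in $Y_{s,j}$ for every $j$.
\end{itemize}
Indeed, in the second case only the root column is loaded into the channels $Y_{s,j}$. Its one non-blank symbol writes the row of the first link. Each row written makes \eqref{r:readlink} load one link, which writes the row of the next. The chain enters each column other than $c_s$ exactly once and never enters $c_s$, so no register receives a second value.

Let $L_0=\emptyset$, $U_s=\St_\fp(L_{s-1})$, and $L_s=\St_\fp(U_s)$. As in \eqref{eq:alt}, we have $L_0\subseteq L_1\subseteq\dots\subseteq U_2\subseteq U_1$. We prove by induction on $s\in[k]$ that $L_s$ and $U_s$ are correct on layer $s$. For $s'<s$, the sets $L_{s-1}$, $L_s$, and $U_s$ lie between $L_{s'}$ and $U_{s'}$. By the induction hypothesis, all three are correct on every layer $s'<s$.

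\emph{Step 1: $d_{s,c_s}\notin U_s$.} Put $c=c_s$. In the construction of $U_s$, negation is evaluated in $L_{s-1}$. For $s'<s$ we have $c\neq c_{s'}$. So $L_{s-1}$ stores $j(s',c)$ in $\Row_{s',c}$, and $h_{s',c}\notin U_s$. In particular, \eqref{r:old} cannot derive $d_{s,c}$.

Suppose that $d_{s,c}$ is first derived by \eqref{r:found}, with row $j$. Then $G_{s,c,j}$ is true, so $j\neq j(s',c)$ for all $s'<s$. For $s'<s$, the guard $G_{s',c,j}$ therefore has the conjunct $\naf\reg{\Row_{s',c}}{j(s',c)}$, which is false. For $s'>s$, the guard $G_{s',c,j}$ has the conjunct $d_{s,c}$, which has not been derived yet. By (L2), the symbol read from $X_{c,j}$ is $z_{s,c,j}$. This is a blank or a root, while \eqref{r:found} requires a link, a contradiction.

By \eqref{r:root}, it follows that $h_{s,c'}\notin U_s$ for all $c'\neq c_s$.

\emph{Step 2: $d_{s,c}\in L_s$ for all $c\neq c_s$.} If $c=c_{s'}$ for some $s'<s$, then \eqref{r:old} applies. Otherwise, let $j=j(s,c)$. The atoms $d_{s',c}$ with $s'<s$ lie in $L_s$. Negation is now evaluated in $U_s$. For $s'<s$, this set stores $j(s',c)$ in $\Row_{s',c}$, and $j(s',c)\neq j$ by validity. By Step~1 and $(*)$, it either stores $j$ in $\Row_{s,c}$ or has no atom of this register. So $G_{s,c,j}$ becomes true. By (L1), we get $\reg{X_{c,j}}{z_{s,c,j}}\subseteq L_s$. Since $z_{s,c,j}$ is a link, \eqref{r:found} derives $d_{s,c}$.

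By \eqref{r:root}, it follows that $h_{s,c_s}\in L_s$. As $L_s\subseteq U_s$, the two steps give (a) for both sets, and $(*)$ gives (b). This completes the induction.

The sets $L_k$ and $U_k$ are correct on all layers, so they agree on all atoms that occur under negation. Hence $\St_\fp(L_k)=\St_\fp(U_k)=L_k$. Finally, $(*)$ and \eqref{r:goal} show that $\goal\in L_k$ iff some root has bit $1$.
\end{proof}

\subsection{Lower and Upper Bounds}\label{sec:cc:bounds}

The lower bound is now immediate. The upper bound is not needed later, but it shows that no other ordinary programs give a better exponent. Its proof combines the halving algorithm of learning theory \cite{Littlestone88} with a separate treatment of small and large unfounded sets, familiar from algorithms for games \cite{JPZ08}.

\begin{theorem}\label{thm:cc}
Let Alice and Bob hold ordinary programs $\fp_A$ and $\fp_B$ over a common set of $n$ atoms.
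\begin{enumerate}
\item Deciding whether a given atom is true in the well-founded model of $\fp_A\cup\fp_B$ costs $\Omega(n^{3/2}/\log^2n)$ bits, even under the promise that this model is two-valued.
\item The whole well-founded model can be computed with $O(n^{3/2}\log^{3/2}n)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
For Item~1, take the largest $k$ for which $\fp(x,y)$ has fewer than $n$ atoms. Then $k=\Theta(\sqrt n/\log n)$, and the claim follows from \eqref{eq:hard} and Lemma~\ref{lem:prog}.

For Item~2, assume $n\geq4$ and let $m=\lfloor\sqrt{n/\log n}\rfloor$. Write $\Gamma_A$ and $\Gamma_B$ for the operators of the two programs, and $\Gamma$ and $\St$ for those of their union.

\emph{The state.} The players maintain a common pair $(I,J)$, initially $(\emptyset,V)$, with $I\subseteq I^*$ and $\St(I)\subseteq J$. These conditions imply $J^*\subseteq J$. At the start, and after each change of $J$, they announce atoms of $\Gamma(I,J)\setminus I$ and add them to $I$ until none is left. This preserves the conditions and costs $O(n\log n)$ bits over the whole protocol. It also ensures $\St(J)\subseteq I$. So if $J=\St(I)$ at some point, then $\St^2(I)\subseteq I$, and $(I,J)$ is the well-founded model.

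A non-empty $U\subseteq J$ is \emph{unfounded for} player $p$ if $\Gamma_p(J\setminus U,I)\cap U=\emptyset$. A set that is unfounded for both players is disjoint from $\St(I)$, since its first atom in a derivation of $\St(I)$ would be derived from $J\setminus U$. It may therefore be removed from $J$. The set $J\setminus\St(I)$, if non-empty, is unfounded for both players.

A \emph{hypothesis} is a linear order of $V$ together with a colouring of the atoms by players. It \emph{assigns} a non-empty set $U$ to the colour of the first atom of $U$. The players maintain a common set $\mathcal H$ of hypotheses, initially all $2^nn!$ of them. Player $p$ \emph{objects} to $U$ if $|U|\leq m$, the set $U$ is unfounded for $p$, and at least half of $\mathcal H$ assigns $U$ to $p$. A set of size at most $m$ that is unfounded for both players always draws an objection.

\emph{The protocol.} It runs in phases of three steps.
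\begin{enumerate}
\item[(i)] The players make $\lceil n/m\rceil$ \emph{trials}, stopping early if neither has an objection. In a trial, they find the largest size of a set to which either objects, and a player $p$ who objects to a set $U$ of this size sends it. If $U$ is unfounded for the other player too, it is removed from $J$. Otherwise the trial \emph{fails}, and the hypotheses that assign $U$ to $p$ are deleted from $\mathcal H$.
\item[(ii)] They compute $\St(I)$ by announcing its atoms one at a time. If $\St(I)=J$, they stop. Otherwise they replace $J$ by $\St(I)$.
\item[(iii)] If the phase has removed more than $m$ atoms from $J$, it is \emph{heavy}, and they restore $\mathcal H$ to its value at the start of the phase. Otherwise it is \emph{light}.
\end{enumerate}
The final phase is neither heavy nor light. A phase costs $O(n\log n)$ bits, and there are at most $n/m$ heavy phases. It remains to count the light ones.

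\emph{Light phases.} At any moment of a light phase, the set $L=J\setminus\St(I)$ has at most $m$ atoms, because all of it is removed by the end of the phase. So $L$ is empty or draws an objection. This has two consequences. First, the trials do not stop early, since then $L=\emptyset$ and the phase would be final. At most $m$ trials succeed, so at least $n/m-m\geq n/(2m)$ fail. Second, the set $U$ of a failed trial meets $\St(I)$. Otherwise $U\subseteq L$, so $U=L$ by the maximality of $|U|$, and the trial would succeed.

We claim that some hypothesis survives all failed trials of light phases. Let the states at these trials be $(I_1,J_1),\dots,(I_\tau,J_\tau)$, so that $I_1\subseteq\dots\subseteq I_\tau$. List the atoms of $\St(I_\tau)$ in an order of derivation. Continue with derivations of the remaining atoms of $\St(I_{\tau-1})$, then of $\St(I_{\tau-2})$, and so on. Colour each atom by a player who owns the rule used. Append the other atoms with arbitrary colours.

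Consider the $i$-th of these trials, with set $U$ and objecting player $p$. The set $\St(I_i)$ is an initial segment of our list and meets $U$, so it contains the first atom $a$ of $U$. The atom $a$ was derived from earlier atoms, which lie in $\St(I_i)\setminus U\subseteq J_i\setminus U$, with negation evaluated in a superset of $I_i$. So $U$ is not unfounded for the colour of $a$, and this colour is not $p$. This proves the claim.

Each of these trials removes at least half of $\mathcal H$, so there are at most $\log(2^nn!)=O(n\log n)$ of them. Hence there are $O(m\log n)$ light phases. The total cost is $O((n/m+m\log n)\,n\log n)=O(n^{3/2}\log^{3/2}n)$.
\end{proof}

\section{The Lower Bound for DatalogMTL$^\neg$}\label{sec:main}

It remains to write ordinary programs along the timeline so that the program $\Pi^*$ of \eqref{eq:star} evaluates them. Let $\fp$ be an ordinary program over the atoms $[n-1]$, one of which is $\goal$, and let its rules be divided between Alice and Bob. The atom $a$ corresponds to the time points $u+a/n$ with $u\in\mathbb Z$.

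To \emph{place} the rule \eqref{eq:ord} at an integer $u$, we use the segment $[u,u+g+1)$ and assert
\begin{itemize}
\item $\First$ at $u$, and $\Next$ at $u+1,\dots,u+g$;
\item for $0\leq i\leq g$, the atom $\Sat$ on all of $(u+i,u+i+1)$ except the points $u+i+a/n$ with $a\in C_i$;
\item $\Head$ at the points $u+g+a/n$ with $a\in H$.
\end{itemize}
The dataset $\db_\fp$ is obtained by placing Alice's rules consecutively in $(-\infty,0)$, the rule $\emptyset\lrule\{\goal\}$ at $0$, and Bob's rules consecutively from $1$ onwards. It is bounded, has resolution $n$, and has size polynomial in $n$ and the size of $\fp$. Each player knows his or her side of it.

An interpretation \emph{represents} $K\subseteq[n-1]$ if, for each rule placed at $u$ and each $1\leq i\leq g$, it satisfies $\boxplus_{(0,1)}\Sat$ at $u+i$ exactly when $C_i\subseteq K$. The empty interpretation represents $\emptyset$, because these sets $C_i$ are non-empty.

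\begin{lemma}\label{lem:interp}
Let $\St$ be the stable operator of $\db_\fp$ and $\Pi^*$. If $J$ represents $K$, then $\St(J)$ depends only on $K$, represents $\St_\fp(K)$, and contains $\Ok$ at $0$ iff $\goal\in\St_\fp(K)$.
\end{lemma}
\begin{proof}
For $K'\subseteq[n-1]$, let $I[K']$ consist of the facts of $\db_\fp$ and the following ones. The atoms $\Val$ and $\Sat$ hold at all points $u+a/n$ with $u\in\mathbb Z$ and $a\in K'$. For a rule placed at $u$ and $0\leq i\leq g$, the atom $\Ok$ holds at $u+i$ iff $C_0\subseteq K'$ and none of $C_1,\dots,C_i$ is contained in $K$.

In $I[K']$, the atom $\boxplus_{(0,1)}\Sat$ holds at $u+i$ iff $C_i\subseteq K'$. Moreover, $\dmi_{(0,1)}\Ok$ holds at $u+g+a/n$ iff $\Ok$ holds at $u+g$. Inspecting the six rules, we see that $\Gamma_\fp(K',K)\subseteq K'$ implies $\Gamma(I[K'],J)\subseteq I[K']$.

Conversely, suppose $\Gamma(I,J)\subseteq I$, and let $K'=\{a\in[n-1]\mid\Val\in I(a/n)\}$. The two rules that shift $\Val$ make it periodic in $I$ with period $1$. The rules for $\Sat$ and $\Ok$ then give $I[K']\subseteq I$, and the rule with $\Head$ gives $\Gamma_\fp(K',K)\subseteq K'$.

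Since $I[K']$ is monotone in $K'$, and least fixpoints are least pre-fixpoints, $\St(J)=I[\St_\fp(K)]$. All three claims follow.
\end{proof}

\begin{theorem}\label{thm:main}
For every sufficiently large $n$, there is a set $\mathbb D_n$ of bounded datasets over the predicates $\First$, $\Next$, $\Head$, and $\Sat$, of resolution $n$ and of size polynomial in $n$, such that the following hold over the rational timeline.
\begin{enumerate}
\item For every $\db\in\mathbb D_n$, the model $\WF(\db,\Pi^*)$ is two-valued, and it equals $\W_r(\db,\Pi^*)$ for some $r=O(\sqrt n/\log n)$.
\item For every DatalogMTL$^\neg$ program $\Pi$ there is an $\varepsilon>0$ such that, for all sufficiently large $n$, there are $\db,\db'\in\mathbb D_n$ with the following properties. The atom $\Ok$ at time $0$ is true in $\WF(\db,\Pi^*)$ and false in $\WF(\db',\Pi^*)$. However, $\W_r(\db,\Pi)$ and $\W_r(\db',\Pi)$ agree at all times $t\geq0$, for every $r\leq\varepsilon\sqrt n/\log^3n$.
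\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\Theta(\sqrt n/\log n)$ be the largest $k$ for which $\fp(x,y)$ has fewer than $n$ atoms. Let $\mathbb D_n$ consist of the datasets $\db_{\fp(x,y)}$ for valid $(x,y)$.

By Lemma~\ref{lem:interp} and induction, $\St^i(\emptyset)$ represents $\St_\fp^i(\emptyset)$ for every $i$. By Lemma~\ref{lem:prog}, the interpretations $\St^{2k}(\emptyset)$ and $\St^{2k+1}(\emptyset)$ represent the same set. Hence $\St^{2k+1}(\emptyset)=\St^{2k+2}(\emptyset)$, and this interpretation contains $\Ok$ at $0$ iff $f_k(z)=1$. By Proposition~\ref{prop:rounds}, it is the well-founded model and is reached in $k+1$ rounds. This proves Item~1.

For Item~2, let $\kappa$ be the constant of Theorem~\ref{thm:cut} for $\Pi$. By \eqref{eq:hard}, there is a constant $\gamma>0$ such that computing $f_k(z)$ costs at least $\gamma n^{3/2}/\log^2n$ bits for large $n$. Put $\varepsilon=\gamma/(2\kappa)$ and $R=\lfloor\varepsilon\sqrt n/\log^3n\rfloor$.

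Suppose that no pair $\db,\db'$ as claimed exists. Then, on valid inputs, $f_k(z)$ is determined by the restrictions of $\W_0,\dots,\W_R$ for $\db_{\fp(x,y)}$ and $\Pi$ to $[0,\infty)$. Bob learns these restrictions through the protocol of Theorem~\ref{thm:cut}, and can then announce $f_k(z)$. Therefore
\[
\gamma\,\frac{n^{3/2}}{\log^2n}\ \leq\ \kappa(R+1)\,n\log n+1\ \leq\ \frac\gamma2\,\frac{n^{3/2}}{\log^2n}+\kappa n\log n+1,
\]
which is false for large $n$.
\end{proof}

We say that a program \emph{defines the query of $\Pi^*$} under a given semantics if there is a ground relational atom $A$ such that, for every $\db\in\bigcup_n\mathbb D_n$, the atom $A$ is true at $0$ under that semantics iff $\Ok$ is true at $0$ in $\WF(\db,\Pi^*)$. Any rewriting that is correct on all bounded datasets meets this requirement.

\begin{corollary}\label{cor:sep}
Over the rational timeline, no program defines the query of $\Pi^*$ under the Kripke-Kleene semantics, and no stratified program defines it. A program that defines it under the well-founded semantics needs $\Omega(\sqrt n/\log^3n)$ rounds to reach its well-founded model on some dataset in $\mathbb D_n$.
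\end{corollary}
\begin{proof}
The Kripke-Kleene model is $\W_0$, and the model of a program with $s$ strata is $\W_s$ by Proposition~\ref{prop:rounds}. For large $n$, neither distinguishes the datasets $\db$ and $\db'$ of Theorem~\ref{thm:main} at time $0$. For the last claim, the well-founded models for $\db$ and $\db'$ differ at time $0$, so they are not both reached within $\varepsilon\sqrt n/\log^3n$ rounds.
\end{proof}

\section{Comparison with Previous Work}\label{sec:comparison}

In this section, we compare our results with earlier separations and lower bounds. We then show that the separation disappears for propositional programs over the integers.

Wa{\l}\k{e}ga et al.\ \cite{Walega24} proved that stable model existence over the rationals is undecidable, whereas stratified reasoning is decidable \cite{Cucala21}. That contrast does not apply to our datasets, on which the query is decidable and the well-founded model is reached in finitely many rounds. Pollaci \cite{Pollaci26} defines the Kripke-Kleene and well-founded semantics but does not compare their expressive power. We know of no published lower bound on the number of rounds that holds for all rewritings of a DatalogMTL$^\neg$ program.

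For Datalog, Kolaitis \cite{Kolaitis91} showed that stratified programs are weaker than fixpoint logic, and hence weaker than the well-founded semantics. His argument rests on alternating quantification over constants, which our datasets lack. His witness is a game on finite trees, which the Kripke-Kleene semantics already solves. Schlipf \cite{Schlipf95} separated the well-founded from the Kripke-Kleene semantics over infinite structures, for programs with unrestricted relations over the domain. Our datasets are finite and bounded, and the obstacle is a different one: the normal form of \cite{Immerman86} raises the arity of predicates, while a DatalogMTL predicate has only one time argument.

A dataset of resolution $n$ resembles a picture with $n$ rows. Kari and Moore \cite{KM01} cut pictures in two to show that alternating four-way automata are not closed under complement, and Theorem~\ref{thm:cut} is a crossing argument of this kind. Their bound, of order $n\log n$ bits, separates a least fixpoint from its complement. It does not exceed the cost of a single round, which is why we need Theorem~\ref{thm:cc}.

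G\"o\"os, Pitassi, and Watson \cite{GPW18} combined several copies of their pointer function with lifting to separate deterministic communication from the partition number, also with exponent $3/2$. What we add is the evaluation of all the copies in a single workspace (Lemma~\ref{lem:prog}), and the upper bound for arbitrary programs. Parys \cite{Parys13} proved that evaluating two nested fixpoints on $n$ bits takes $\Omega(n^2/\log n)$ calls to a black-box operator. Theorem~\ref{thm:cc} shows that two players, each of whom knows a part of the program completely, find the well-founded model with far fewer bits. Kozachinskiy and Vyalyi \cite{KV19} apply nondeterministic multiparty communication to a different question about nested fixpoints, the size of separating automata for parity games.

Finally, we turn to the integers. The following is a routine consequence of the composition method for monadic second-order logic \cite{Shelah75}.

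\begin{proposition}\label{prop:int}
Let the timeline be $\mathbb Z$. Let $\Pi$ be a propositional program, $A$ a predicate, and $E$ a finite set of nullary predicates. There are a propositional program $\Pi'$ with two strata and a predicate $A'$ such that, for every bounded dataset $\db$ over $E$ and every $t$, the following are equivalent: $A$ is true at $t$ in $\WF(\db,\Pi)$; $A'$ is true at $t$ in the stratified model of $\db$ and $\Pi'$; $A'$ is true at $t$ in their Kripke-Kleene model.
\end{proposition}
\begin{proof}
View $\db$ as a word over $2^E$ indexed by $\mathbb Z$. The operator $\Gamma$ is first-order definable on this word. So $\St$ and $\lfp\St^2$ are definable in monadic second-order logic, by formulas that do not depend on $\db$. Consider the finitely many monadic types of words, of a sufficiently large quantifier rank. By the composition method, the type of a concatenation is determined by the types of its factors. So whether $A$ is true at $t$ depends only on the letter at $t$ and the types of the words strictly to its left and right.

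For each letter $a\subseteq E$, the program $\Pi'$ defines a predicate $Q_a$ by the conjunction of the atoms in $a$ and the negations of those in $E\setminus a$. Let $\tau_0$ be the type of the left-infinite word of empty letters, and let $\tau a$ be the type obtained from $\tau$ by appending $a$. The program has the rules
\[
L_{\tau_0}\lrule\bigwedge_{P\in E}\naf\dmi_{[1,\infty)}P,\qquad L_{\tau a}\lrule\dmi_{[1,1]}L_\tau\wedge\dmi_{[1,1]}Q_a,
\]
and their mirror images for predicates $R_{\tau'}$. Since $\db$ is bounded, these rules derive exactly the correct types at every point. We add $A'\lrule L_\tau\wedge Q_a\wedge R_{\tau'}$ for each triple that makes $A$ true.

Only predicates of $E$ are negated, and they occur in no head. So $\Pi'$ has two strata. These predicates are two-valued after one application of $\Psi$, and the true facts of the Kripke-Kleene model therefore form the same least model.
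\end{proof}

\section{Conclusions and Future Work}

Over the rationals, the well-founded semantics of \cite{Pollaci26} defines queries that neither the Kripke-Kleene semantics nor stratified negation can define. One negation in a propositional program is enough to force every rewriting through a number of rounds that is polynomial in the resolution of the data. In particular, evaluation stratum by stratum cannot be extended to all programs by first rewriting them.

Two questions remain open. First, our bound is optimal up to a factor $O(\log^2n)$ on the datasets $\mathbb D_n$, but other datasets of resolution $n$ might force substantially more than $\sqrt n$ rounds. By Theorem~\ref{thm:cc}, dividing an ordinary program with $n$ atoms between two players cannot prove this. Second, the logarithmic losses in our argument prevent it from separating $s$ strata from $s+1$ strata for propositional programs over the rationals.

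\end{document}
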